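# Delayed Gradients and the Limits of Artificial Constraints in Unconstrained Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutkosky (2019) obtained regret $\tilde O(G(1+\|u\|)\sqrt T+G\|u\|^3)$ against every comparator $u$, with both $\|u\|$ and the Lipschitz constant $G$ unknown. We determine how far this guarantee extends when gradients arrive late. An average delay of one round is harmless if $G$ is known. If $G$ is unknown, regret $O(G\sqrt T)$ at the origin then forces regret $\Omega(G\|u\|^2\sqrt T)$ for $\|u\|\le\sqrt T$, the rate of untuned gradient descent. For delays with bounded $p$th moment, the best exponent that can replace $3$ is $\max\{3,\,2+1/(p-1)\}$. These results follow from one formula for the minimax regret, valid up to logarithms for every regret budget at the origin and every class of delays closed under reordering and shortening. The matching algorithm needs no information about the delays.

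## 1 Unconstrained Online Learning with Delays

In each round $t=1,\dots,T$ a learner plays a point $w_t$ in a Hilbert space, and the environment picks a gradient $g_t$ and a delay $d_t\in\{0,1,\dots,\infty\}$. The learner receives $(t,g_t)$ at the end of round $t+d_t$. It knows $T$, but has no bound on the gradients or the comparator. Its regret is
$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$
Upper bounds for these linear losses extend to convex losses through subgradients. Throughout, $G$ bounds the gradient norms, $U$ bounds $\|u\|$, and $\tilde O$ hides polylogarithmic factors.

Round $s$ is *pending* during rounds $s,\dots,s+d_s$. Let $O_t$ be the set of rounds pending in round $t$, and let $\sigma_t=|O_t|\ge1$. We call $\sum_{s\in O_t}\|w_s\|$ the learner's *exposure*. It is the total stake on gradients that the learner has not yet seen.

### 1.1 Earlier Algorithms and Lower Bounds

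Even without delay, regret $\tilde O(G(1+U)\sqrt T)$ is impossible when $G$ and $U$ are both unknown [2]. Cutkosky [1] showed that an extra term $GU^3$ suffices, by clipping gradients and imposing an artificial constraint on the iterates. This term does not grow with $T$, so the optimal rate is eventually attained for each fixed comparator.

Mhammedi and Koolen [3] proved that the exponent $3$ is optimal for bounds linear in $G$. Cutkosky and Mhammedi [4] obtained the alternative penalty $G^2+U^2$, along with upper and lower bounds for other Fenchel-conjugate pairs. Recent algorithms for unknown $G$ and $U$ [5, 6] also use immediate feedback.

With delay, and with $G$ and $U$ known, gradient descent has regret $O(GU\sqrt{T+\sum_t d_t})$ [8]. This is optimal for constant delays [7], and skipping very late rounds refines such bounds [9, 10]. Van der Hoeven, Hadiji and van Erven [11] and Qiu et al. [12] adapt to unknown $U$ under delay, but take a bound on $G$ as input.

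These two lines of work suggest that one could replace $T$ by $T+\sum_t d_t$ in the bounds of [1] and [4]. We show that this is impossible and find the correct replacement. To our knowledge, the minimax regret with variable delays and unknown $G$ and $U$ has not been determined before.

## 2 Overview of Results and Methods

A *delay class* $\mathcal D$ is a nonempty set of delay sequences closed under permuting entries and decreasing entries. Examples are all sequences obeying a moment bound, or all sequences dominated by a permutation of a given one. For integers $k$, define $S_d(k)=\sum_t\min(d_t+1,k)$ and
$$M=\max_{d\in\mathcal D}\min_{k\ge1}\Big(k+\frac{S_d(k)}k\Big),\qquad N(k)=\max_{d\in\mathcal D}\#\{t\le T:\sigma_t>k\}.$$
The quantity $M$ is the regret rate for known $G$. The function $N$ measures how long a backlog can last, and it decreases from $N(0)=T$ to $N(T)=0$.

The minimum defining $M$ is attained at some $k\le T$, and
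$$M\ge2\sqrt T,\qquad \sigma_t\le M. \tag{1}$$
The first inequality holds because $S_d(k)\ge T$. For the second, every pending round other than the $k$ most recent rounds contributes $k$ to $S_d(k)$.

A *budget* is a nondecreasing function $A:[0,\infty)\to[0,\infty]$ with $A(0)=0$ that is finite at some positive point. It may depend on $T$. An algorithm *respects* $A$ on $\mathcal D$ if, for every $G'>0$, it has $R_T(0)\le A(G')$ whenever all gradient norms are at most $G'$ and the delays lie in $\mathcal D$. Put $A^*(x)=\sup_{G'\ge0}(xG'-A(G'))$ and
$$P_\lambda(G,U)=\min_{k\in\{0,1,2,\dots\}}\big[\,GU\,N(k)+A^*(\lambda kU)\,\big]. \tag{2}$$

Our main result is that (2) is the price of not knowing $G$. Every algorithm respecting $A$ has worst-case regret at least
$$\tfrac1{11}\big[GUM+P_{1/16}(G,U)\big],$$
even if it knows $\mathcal D$ (Theorem 3). Conversely, an algorithm that knows nothing about $\mathcal D$, $G$ or $U$ has regret at most
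$$A(G)+5\epsilon G+\tilde O\big(GUM+P_{2H}(G,U)\big).$$
Here $H=\sum_{i\le T}1/i$, and $\epsilon>0$ otherwise appears only in logarithms (Theorem 6). The factor $H$ inside $A^*$ is necessary for algorithms that do not know $\mathcal D$ (Section 5.1).

Without delay, $N(1)=0$. The budgets $G\sqrt T$ and $G^2$ then give back the penalties $GU^3$ and $U^2$ of [1, 3, 4]. With delay, Section 6 derives the following rates, up to logarithms and for $1\le U\le\sqrt T$.

| Delays | Budget | Minimax regret |
|---|---|---|
| $\sum_t d_t\le T$ | $G\sqrt T$ | $GU^2\sqrt T$ |
| $\sum_t d_t^p\le T$ | $G\sqrt T$ | $GU\sqrt T+GU^{1+p}T^{1-p/2}$ |
| $\sum_t d_t\le T$ | $G^2$ | $T^{2/3}$ at $G=U=1$ |
| $\sqrt T$ rounds arbitrarily late | $G\sqrt T$ | $GUT$ for $U\ge16$ |

In every row, knowing $G$ would allow regret $\epsilon G+\tilde O(GU\sqrt T)$.

### 2.1 Outline of the Proof

1. We build an adversary that spends its long delays on the learner's large plays. The learner must either play small points for a long time or accumulate a large exposure (Section 3).
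2. We show that the error from clipping gradients is controlled by the largest exposure (Section 4).
3. We divide one artificial constraint among all pending rounds, and enlarge it using the gains made while it binds (Section 5).

## 3 Step 1: Large Exposure Forces Large Regret

Fix $G,U>0$ and an algorithm respecting $A$ on $\mathcal D$. Let $F$ be its worst-case regret over $\|u\|\le U$, gradient norms at most $G$, and delays in $\mathcal D$.

All our gradients lie on one line, so we work in $\mathbb R$. We may assume the algorithm is deterministic: replacing each play by its expectation preserves expected regret on every fixed sequence. The bounds therefore also hold in expectation for randomized algorithms against oblivious adversaries. Whenever a construction stops early, the remaining rounds get gradient $0$ and delay $0$.

For intuition, cut the first $n$ rounds into batches of size $k$, and reveal each batch's gradients at its end. Answer with gradients $-G$ as long as each batch's plays sum to at most $kU/2$. If this lasts for all $n$ rounds, then $F\ge GUn/2$.

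Otherwise, stop at the first batch with a larger sum. The learner's gain so far is at most its regret against $U$, and hence at most $F$. Answering this batch with gradients $G'\ge G$ gives $A(G')\ge G'kU/2-F$. Thus
$$F\ge\min\Big\{\frac{GUn}2,\ \sup_{G'\ge G}\Big[\frac{G'kU}2-A(G')\Big]\Big\}. \tag{3}$$

For $k=1$, this is the familiar device of punishing one large play with one large gradient [2, 3, 4]. A general delay class need not contain suitable batches, so Lemma 2 will assign the delays as the plays occur. We first bound $F$ in terms of $M$ by a standard block argument (compare [7, 10]).

**Lemma 1.** $F\ge GUM/6$.

*Proof.* Take $d\in\mathcal D$ attaining $M$, sort it in nonincreasing order, and put $\tau_t=d_t+1$. Partition the rounds into consecutive blocks. A block starting at $s$ gets the largest length $\ell\le T-s+1$ with $\tau_{s+\ell-1}\ge\ell$. Call the lengths $\ell_1,\ell_2,\dots$ and let $Q=\sum_j\ell_j^2$.

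By maximality, every round after block $j$ has $\tau_t\le\ell_j$. Hence $\sum_{t>\ell_1}\tau_t\le\sum_j\ell_j\ell_{j+1}\le Q$. Taking $k=\lceil\sqrt Q\rceil$ gives $M\le k+\ell_1+Q/k\le4\sqrt Q$.

Give block $j$ the common gradient $G\xi_j$, where the $\xi_j$ are independent uniform signs. No play in a block can depend on that block's sign, so the learner's expected loss is zero. By Khintchine's inequality,
$$F\ge GU\,\mathbb E\Big|\sum_j\ell_j\xi_j\Big|\ge GU\sqrt{Q/2}\ge GUM/6.\qquad\blacksquare$$

**Lemma 2.** For every integer $k\ge1$, either $GU\,N(k-1)\le4F$ or $A^*(kU/16)\le F$.

*Proof.* Let $n=N(k-1)$. We may assume $n\ge1$, so $k\le M$ by (1). Choose $d^\circ\in\mathcal D$ with $\sigma_t\ge k$ in $n$ rounds. Put $\tau_s=d^\circ_s+1$ and $m=\lceil k/2\rceil$, and call entry $s$ *long* if $\tau_s\ge m$.

At most $m-1<k/2$ rounds whose entries are not long can be pending at once. So in each of the $n$ rounds, more than $k/2$ long entries are pending. Double counting gives
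$$\sum_{s\text{ long}}\min(\tau_s,n)>nk/2. \tag{4}$$

The adversary uses the long entries as a supply of delays. For $t=1,\dots,n$ it acts as follows.

- If $w_t\le U/2$, the round is *low*. Set $g_t=-G$ and $d_t=0$.
- Otherwise the round is *high*, and $g_t=0$. If at least $k/8$ high rounds are now pending, counting this one, set $d_t=0$ and halt. If not, let $d_t$ be an unused long entry of $d^\circ$.

We check that the supply lasts. By the halting rule, no integer is covered by $k/8$ or more of the pending intervals of rounds that received long entries. Such an interval of length $\tau$ has at least $\min(\tau,n)$ points in $[1,2n]$. The used entries therefore contribute at most $nk/4$ to the sum in (4), and an unused one always exists. The resulting delay sequence consists of some entries of $d^\circ$ and zeros, so it lies in $\mathcal D$.

Since $U-w_t\ge\max(U/2,w_t)$ in low rounds,
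$$F\ge\sum_{t\text{ low}}G(U-w_t)\ge\max\Big\{\frac{GU}2\,\#\{\text{low rounds}\},\ \sum_{t\text{ low}}Gw_t\Big\}. \tag{5}$$

*Suppose the adversary never halts.* Let $a$ be the number of high rounds. Each is pending at $m$ or more integers in $[1,n+m]$. Thus $am\le(n+m)k/8$, and $a\le n/4+k/8$. By (5) and Lemma 1,
$$\tfrac38GUn\le F+\tfrac1{16}GUk\le\tfrac{11}8F .$$
This gives the first alternative.

*Suppose it halts in round $t$.* Change the gradient of every high round pending at $t$ to some $G'\ge G$. None of these gradients is seen before $w_t$ is played, so $w_1,\dots,w_t$ do not change. By (5), the new sequence satisfies
$$A(G')\ge R_T(0)\ge G'\cdot\frac k8\cdot\frac U2-F.$$
For $G'<G$ we have $G'kU/16-A(G')\le GUM/16\le F$ directly. Taking the supremum over $G'$ gives the second alternative. $\blacksquare$

**Theorem 3.** For every delay class, every budget $A$, every algorithm respecting $A$ on that class, and all $G,U>0$,
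$$F\ge\tfrac1{11}\big[GUM+P_{1/16}(G,U)\big].$$

*Proof.* Let $k\ge0$ be the least integer with $GU\,N(k)\le4F$. If $k\ge1$, Lemma 2 gives $A^*(kU/16)\le F$. This also holds for $k=0$, because $A^*(0)=0$. Hence $P_{1/16}\le5F$. Lemma 1 gives $GUM\le6F$. $\blacksquare$

## 4 Step 2: Small Exposure Is Enough

We begin with an algorithm for a known gradient bound. Fix $\epsilon>0$, and for a comparator of norm $U$ write
$$L=1+\ln(1+32T^2U/\epsilon).$$
In the upper bounds, $M$ and $N$ may be computed from any delay class containing the actual delay sequence.

**Lemma 4.** There is an algorithm $\mathcal A$, given only $T$ and $\epsilon$, whose regret over at most $T$ rounds with $\|g_t\|\le1$ is at most $\epsilon+8UML$.

The proof is in Appendix A. We remove the gradient bound with the clipping of [1], and enforce caps $b_t\ge0$ on the plays with the constraint reduction of [13]. Each cap may depend on anything observed before its round.

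**Algorithm 1 (clipping with caps).** In round $t$:

1. Let $h_t$ be the least number $2^j$, $j\in\mathbb Z$, that bounds all gradient norms received so far. If no nonzero gradient has arrived, let $h_t=0$.
2. Get $v_t$ from the copy of $\mathcal A$ assigned to the value $h_t$, starting a new copy if needed. If $h_t=0$, let $v_t=0$.
3. Play the projection $w_t$ of $v_t$ onto the ball of radius $b_t$.

When $g_s$ arrives:

4. Let $\hat g_s$ be its projection onto the ball of radius $h_s$.
5. If $\|v_s\|>b_s$, put $e_s=v_s/\|v_s\|$, $\gamma_s=\max(0,-\langle\hat g_s,e_s\rangle)$ and $\tilde g_s=\hat g_s+\gamma_se_s$. Otherwise put $\gamma_s=0$ and $\tilde g_s=\hat g_s$.
6. If $h_s>0$, send $\tilde g_s/h_s$ to the copy used in round $s$.

**Theorem 5.** Algorithm 1 has $0\le\gamma_t\le G$ and
$$R_T(u)\le4\epsilon G+33GUML+G\max_t\sum_{s\in O_t}b_s+\sum_t\gamma_t(U-b_t).$$

*Proof.* For $y\ge0$ let $E_y=\{t:h_t\le y<\|g_t\|\}$. Once a gradient from $E_y$ arrives, all later values of $h$ exceed $y$. So all rounds of $E_y$ are pending in its last round. Using (1), the clipping error satisfies
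$$\sum_t\langle g_t-\hat g_t,w_t-u\rangle\le\int_0^G\sum_{t\in E_y}(b_t+U)\,dy\le G\max_t\sum_{s\in O_t}b_s+GUM.$$

If $\|v_t\|>b_t$, then $w_t=b_te_t$ and $\langle\tilde g_t,e_t\rangle\ge0$. Therefore
$$\langle\hat g_t,w_t-u\rangle=\langle\tilde g_t,w_t-u\rangle+\gamma_t(\langle e_t,u\rangle-b_t)\le\langle\tilde g_t,v_t-u\rangle+\gamma_t(U-b_t).$$
In all other rounds the two outer expressions are equal.

Finally, $\tilde g_t$ is either $\hat g_t$ or an orthogonal projection of it, so $\|\tilde g_t\|\le h_t$. Each copy of $\mathcal A$ runs on an interval of rounds, and restricting to an interval cannot increase $S_d(k)$. The distinct values of $h_t$ sum to at most $4G$. Lemma 4 thus gives $\sum_t\langle\tilde g_t,v_t-u\rangle\le4G(\epsilon+8UML)$. Adding the three bounds finishes the proof. $\blacksquare$

## 5 Step 3: Sharing the Artificial Constraint

We must choose the caps without knowing which rounds will stay pending. One observation makes this possible:
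$$\text{if } s \text{ is the } i\text{th oldest round in } O_t,\text{ then }\sigma_s\ge i. \tag{6}$$
Indeed, the older members of $O_t$ were also pending in round $s$. A cap proportional to $1/\sigma_s$ therefore makes the exposure a harmonic sum.

The terms $-\gamma_tb_t$ in Theorem 5 are gains made while the cap binds. We use half of them to pay for further exposure. The function $A^*$ is convex, lower semicontinuous, nondecreasing and unbounded, with $A^*(0)=0$. So for $z\ge0$ we may define
$$\beta(z)=\max\{x\ge0:A^*(x)\le z\}.$$

**Algorithm 2.** Run Algorithm 1 with
$$Z_t=\sum_{s:\,s+d_s<t}\gamma_sb_s,\qquad B_t=\epsilon+\beta(Z_t/2),\qquad b_t=\frac{B_t}{H\sigma_t}.$$

**Theorem 6.** For every budget $A$, every gradient and delay sequence, and every $u$ of norm $U$, Algorithm 2 satisfies
$$R_T(u)\le A(G)+5\epsilon G+35GUML+\min_{k\ge0}\big[GU\,N(k)+4L\,A^*(2HkU)\big].$$

*Proof.* The sequence $B_t$ is nondecreasing, so (6) gives $\sum_{s\in O_t}b_s\le B_T$. By the definition of $A^*$,
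$$GB_T\le\epsilon G+A(G)+Z_T/2.$$
Substituting into Theorem 5,
$$R_T(u)\le A(G)+5\epsilon G+33GUML+\sum_t\gamma_t(U-b_t/2). \tag{7}$$

The last sum is at most $GUT$, which settles the cases $k=0$ and $U=0$. If $k$ exceeds $\max_t\sigma_t$, we may replace it by that maximum, since no round has a larger backlog and $A^*$ is nondecreasing. So assume $U>0$ and $1\le k\le\min(M,T)$. Put $x=2HkU$ and assume $A^*(x)<\infty$.

Rounds with $\sigma_t>k$ contribute at most $GU\,N(k)$ to the sum in (7). Rounds with $\sigma_t\le k$ and $B_t\ge x$ have $b_t\ge2U$, so they contribute at most zero.

Group the remaining rounds by the value $c=2^j\epsilon$, $j\ge0$, for which $B_t\in[c,2c)$. There are at most $1+\log_2(1+x/\epsilon)\le2L$ groups. Fix one, let $\Gamma$ be the sum of its $\gamma_s$, and let $t$ be its last round. At most $k$ of its rounds are pending at $t$, and each of its caps is at least $c/(Hk)$. Hence
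$$Z_t\ge(\Gamma-kG)\,\frac c{Hk}.$$

Now put $z=Z_t/2$. Since $\beta(z)<x$, we have $z<A^*(x)$. Convexity gives $A^*\big(xz/A^*(x)\big)\le z$, so
$$\frac{xz}{A^*(x)}\le\beta(z)\le2c .$$
Together, the last two displays give $\Gamma\le kG+4HkA^*(x)/x$. The group therefore contributes at most
$$U\Gamma\le GUM+2A^*(x).$$
Summing over the groups and using (7) proves the theorem. $\blacksquare$

### 5.1 The Harmonic Factor Is Necessary

Algorithm 2 reserves part of its exposure for each possible backlog. Any algorithm that is not told the delay class must do the same.

**Theorem 7.** Let $\rho_1\ge\dots\ge\rho_m>0$, with $m\le T$, and let $B,C\ge0$. Suppose an algorithm has the following guarantee for every $G$ and every $i\le m$: if fewer than $i$ rounds are delayed, then $R_T(0)\le BG$, and $R_T(u)\le CG\rho_i$ for $\|u\|\le\rho_i$. Then
$$B\ge\Big(1-\frac C{\lfloor T/m\rfloor}\Big)\sum_{i=1}^m\rho_i.$$
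Conversely, the guarantee is achievable with $B=4\epsilon+\sum_i\rho_i$ and $C=B/\rho_m+\tilde O(\sqrt T+m)$.

*Proof.* Put $n=\lfloor T/m\rfloor$. We may assume $C<n$, and we fix $\alpha\in(C/n,1)$. The adversary runs $m$ stages. At the start of stage $i$, it picks $G_i$ larger than all earlier gradient norms and so large that $G_i\rho_i(\alpha n-C)$ exceeds the learner's total gain so far.

While $w_t\le(1-\alpha)\rho_i$, it answers $-G_i$ without delay. At the first larger play it sets $g_t=0$ and ends the stage. That round gets infinite delay if $i<m$, and delay $0$ if $i=m$.

Stage $i$ cannot contain $n$ small plays. If it did, stopping there would give regret above $CG_i\rho_i$ against $\rho_i$, with only $i-1$ delayed rounds. So all stages finish within $T$ rounds.

In the last round of stage $m$, all $m$ large plays are pending. Change their gradients to $G'$ and let $G'\to\infty$. This gives $B\ge(1-\alpha)\sum_i\rho_i$. Now let $\alpha\downarrow C/n$.

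For the converse, use Theorem 5 with $b_t=\rho_{\sigma_t}$, where $\rho_i=0$ for $i>m$. By (6), the pending caps sum to at most $\sum_i\rho_i$. With fewer than $i$ delayed rounds, $b_t\ge\rho_i\ge U$ and $M\le2\sqrt T+i$. $\blacksquare$

Suppose some algorithm satisfied Theorem 6 for $A(G)=G\sqrt T$ and $\epsilon=1$, with $2H$ replaced by $\lambda\in[1,\ln T]$. Take $m=\lfloor T^{1/3}\rfloor$ and $\rho_i=\sqrt T/(\lambda i)$. With fewer than $i$ delayed rounds, the choice $k=i$ makes the bracket in Theorem 6 vanish for $U\le\rho_i$. Theorem 7 then applies with $B=\sqrt T+5$ and $C=\tilde O(\sqrt T)$, and gives
$$\lambda\ge(1/3-o(1))\ln T.$$

## 6 Discussion of Special Cases

Fix $p\ge1$ and let $\mathcal D_p=\{d:\sum_td_t^p\le T\}$. Constants in this section may depend on $p$. Since $S_d(k)\le2T$, we have $M=\Theta(\sqrt T)$. For $k\ge1$,
$$T/k^p-k-1\le N(k)\le T/k^p. \tag{8}$$

For the lower bound, delay each of the first $\lfloor T/k^p\rfloor$ rounds by $k$. For the upper bound, charge each pending round $a^p-(a-1)^p$ when its age is $a\ge1$. Round $s$ is charged at most $d_s^p$ in total. Whenever $\sigma_t>k$, at least $k$ distinct positive ages are present, so the charges in round $t$ sum to at least $k^p$.

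**Corollary 8.** On $\mathcal D_p$ with budget $A(G)=\kappa G\sqrt T$, where $\kappa>0$, every algorithm has worst-case regret
$$\Omega\Big(GU\sqrt T+G\min\big\{UT,\ U^{1+p}T^{1-p/2}/\kappa^p\big\}\Big).$$
Algorithm 2 matches this up to logarithmic factors and the additive term $A(G)+5\epsilon G$. Consequently, a bound
$$R_T(u)\le\tilde O\big(G(1+\|u\|)\sqrt T+G\|u\|^q\big)$$
is achievable on $\mathcal D_p$ if and only if $p>1$ and $q\ge\max\{3,\,2+1/(p-1)\}$.

*Proof.* For the upper bound, use $k=\lfloor\kappa\sqrt T/(2HU)\rfloor$ in Theorem 6. Then $A^*(2HkU)=0$, and (8) together with $N(0)=T$ gives the claim.

For the lower bound, let $z=32\kappa\sqrt T/U$. If $k>z$, testing the supremum defining $A^*$ at $G'=GT$ gives $A^*(kU/16)\ge GUT/32$. If $k\le z$, then $N(k)\ge\min(T,T/z^p)-z-1$. When $U\ge\kappa$, we have $z+1\le17M$, and Theorem 3 gives the claim. When $U<\kappa$, we have $T/z^p\le\sqrt T$, and Lemma 1 suffices.

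This argument uses the budget only at the scale $GT$. It therefore also covers bounds with logarithmic dependence on $G$.

For the necessity of the condition on $q$, take $G=1$, $\kappa=\tilde O(1)$ and $U=T^a$. With $a=1/2$, the lower bound is $\tilde\Omega(U^3)$, so $q\ge3$. With $(p-1)/(2p)<a<1/2$, it exceeds $U\sqrt T$ by a power of $T$, so $q\ge1+1/(2a)$. Letting $a\downarrow(p-1)/(2p)$ gives $q\ge2+1/(p-1)$ for $p>1$, and excludes every finite $q$ for $p=1$.

For sufficiency, take $\kappa=\epsilon=1$ and $1<p\le2$. If $U^p\le T^{(p-1)/2}$, then $U^{1+p}T^{1-p/2}\le U\sqrt T$. Otherwise $T\le U^{2p/(p-1)}$, and the same expression is at most $U^{2+1/(p-1)}$. For $p>2$, use $\mathcal D_p\subseteq\mathcal D_2$. $\blacksquare$

Among these moment classes, the cubic penalty of [1] thus survives exactly when $p\ge2$.

Corollary 8 also limits the bounded-domain result of [1], which gives regret $\tilde O(G\|u\|\sqrt T+GD)$ on a ball of known radius $D$. Take $p=1$ and $U=D$. An algorithm with regret $\tilde O(GD\sqrt T)$ on the ball and $R_T(0)\le BG$ must have $B=\tilde\Omega(D\sqrt T)$. So adaptation to the comparator norm is lost.

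The quadratic dependence on $G$ introduced in [4] has the same threshold.

**Corollary 9.** On $\mathcal D_p$ with budget $A(G)=G^2$, the regret at $G=U=1$ is $\Omega(\sqrt T+T^{2/(p+2)})$. Algorithm 2 with $\epsilon=1/T$ matches this up to logarithms.

*Proof.* Here $A^*(x)=x^2/4$. Let $k_0=\lceil T^{1/(p+2)}\rceil$. The upper bound follows by taking $k=k_0$. For the lower bound, $A^*(k/16)\ge k_0^2/1024$ when $k\ge k_0$. When $k\le k_0$ and $T$ is large, (8) gives $N(k)\ge N(k_0)=\Omega(T^{2/(p+2)})$. $\blacksquare$

The lower bounds in Corollaries 8 and 9 hold even if the whole delay sequence is announced in advance. The batches in (3), with $n=k\lfloor T/k^{p+1}\rfloor\ge T/k^p-k$, form a fixed sequence in $\mathcal D_p$. Taking $k=\lfloor z\rfloor+1$ or $k=k_0$, and adding the $\Omega(GU\sqrt T)$ bound for zero delays, gives the same rates.

Finally, a small fraction of lost gradients can prevent learning altogether.

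**Corollary 10.** Suppose at most $m$ rounds are delayed, by arbitrary amounts, where $1\le m\le T/2$. Every algorithm respecting $A(G)=\kappa G\sqrt T$ has worst-case regret at least $GUT/22$ for all $U\ge16\kappa\sqrt T/m$.

*Proof.* For $k>m$ we have $A^*(kU/16)=\infty$. For $k\le m$, withholding the first $m$ gradients shows that $N(k)\ge T/2$. Apply Theorem 3. $\blacksquare$

With $G$ known, Lemma 4 gives regret $\epsilon G+\tilde O(GU(\sqrt T+m))$ on this class.

## 7 Conclusion and Open Problems

When the Lipschitz constant is unknown, an artificial constraint must limit the total size of all pending plays. Formula (2) gives the resulting cost for every budget and every delay class. In particular, the penalties of [1] and [4] survive delays with bounded second moment and fail under every smaller moment, although a first moment suffices when $G$ is known.

Two questions remain. Our bounds use the largest gradient norm, and a matching characterization in terms of the individual norms would have to describe how large gradients interact with long delays. Also, Theorem 7 shows that the factor $H$ is needed when the delay class is unknown, but we do not know its optimal replacement when the class is given.

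## Appendix A: Proof of Lemma 4

We build one learner for each timeout $k$, learning direction and magnitude separately as in [14]. We then add these learners as in [15]. The timeouts follow the skipping idea of [9].

Fix $k$ and $\epsilon_k>0$, and write $S=S_d(k)$. Call round $s$ *late* if $d_s\ge k$ and *timely* otherwise. It *settles* at the end of round $s+\min(d_s,k-1)$, when the learner knows which case holds. Let $m_t$ be the number of rounds $s\le t$ that have not settled before round $t$. Then $1\le m_t\le k$ and $\sum_tm_t\le S$, and at most $S/k$ rounds are late.

**Direction.** Let $y_t$ be the projection of $-\frac1k\sum g_s$ onto the unit ball, where the sum is over timely rounds settled before $t$. Define $\bar y_t$ in the same way using all timely rounds $s\le t$.

The point $\bar y_t$ minimizes the timely losses through round $t$ plus $\frac k2\|y\|^2$ over the unit ball. By the be-the-leader inequality, these points have regret at most $k/2$ on the timely rounds. Projection is nonexpansive, so $\|y_t-\bar y_t\|\le m_t/k$. Each late round costs at most $2$. Hence for $\|y\|\le1$,
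$$\sum_t\langle g_t,y_t-y\rangle\le k/2+3S/k. \tag{9}$$

**Magnitude.** Put $r_t=-\langle g_t,y_t\rangle$. Let $\hat r_t=r_t$ for timely rounds and $\hat r_t=-1$ for late ones. With $\eta=1/(4k)$, define
$$a_t=\eta\hat r_t-4\eta^2m_t,\qquad x_t=\eta\epsilon_k\prod_{s\text{ settled before }t}(1+a_s),\qquad\Phi_t=\epsilon_k\prod_{s\le t}(1+a_s).$$
Note that $|a_t|\le2\eta\le1/2$. The learner plays $x_ty_t$.

Write $x_t=\eta\Phi_{t-1}/\pi_t$, where $\pi_t$ is a product of $m_t-1$ factors $1+a_s$. Both $\pi_t$ and $1/\pi_t$ are at least $1-2\eta m_t\ge1/2$. It follows that $|1/\pi_t-1|\le4\eta m_t$, and so
$$x_tr_t\ge x_t\hat r_t\ge\Phi_{t-1}(\eta\hat r_t-4\eta^2m_t)=\Phi_t-\Phi_{t-1}.$$

Let $\Phi$ be the final value of $\Phi_t$. We have $\ln(1+a_t)\ge a_t-a_t^2$, $\sum_ta_t^2\le4\eta^2S$ and $\sum_t\hat r_t\ge\sum_tr_t-2S/k$. Together these give
$$\ln(\Phi/\epsilon_k)\ge\eta\Big(\sum_tr_t-4S/k\Big).$$
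For all real $z$, $Uz-\epsilon_ke^{\eta z}\le(U/\eta)\ln(1+U/(\eta\epsilon_k))$. Therefore
$$\sum_tr_t(U-x_t)\le\epsilon_k+4US/k+4kU\ln(1+4kU/\epsilon_k). \tag{10}$$

**Combination.** Write $u=Uy$ with $\|y\|=1$. Then
$$\langle g_t,x_ty_t-u\rangle=r_t(U-x_t)+U\langle g_t,y_t-y\rangle.$$
Take $\epsilon_k=\epsilon/(2k)$. For $k<2T$, (9) and (10) bound the regret of learner $k$ by $\epsilon_k+U(7S_d(k)/k+4kL)$.

The algorithm $\mathcal A$ plays the sum of these learners over all powers of two $k<2T$. Let $k^*\le T$ minimize $k+S_d(k)/k$. Compare the learner with $k\in[k^*,2k^*)$ to $u$, and every other learner to $0$. Since $\sum_k\epsilon_k\le\epsilon$ and $S_d(k)/k$ is nonincreasing, the total regret is at most
$$\epsilon+U\big(7S_d(k^*)/k^*+8k^*L\big)\le\epsilon+8UML.\qquad\blacksquare$$
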